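# Density-Based Clustering in High Dimensions with One Stopping Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

DBSCAN can be approximated in subquadratic time on every dataset that admits good locality-sensitive hashing. The known proof analyzes two randomized algorithms: one finds the core points, and the other connects them by a breadth-first search that deletes points from a second collection of hash tables. We give a simpler proof of the same theorem, with no loss in any parameter. We compare all pairs within each hash bucket, except that a point stops once it and a random pivot of its bucket are adjacent core points. Stopping never changes the clustering, and averaging over the pivot bounds the runtime.

## 1 Introduction

The subject of this paper is the runtime of DBSCAN (Ester et al., 1996), a standard method for finding dense regions in data. Given $n$ points, a radius $\varepsilon$ and a threshold $m$, it calls a point *core* if at least $m$ points lie within distance $\varepsilon$ of it. Two core points belong to the same cluster when a chain of core points, with steps of length at most $\varepsilon$, leads from one to the other. Following this definition literally takes quadratic time.

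Gan & Tao (2017) relaxed the problem by accepting any clustering that lies between the exact clusterings at two radii a factor $c$ apart. They solved the relaxed problem in expected linear time in fixed dimension. For high dimensions, Okkels et al. (2025) obtained a subquadratic algorithm from locality-sensitive hashing (LSH), assuming that neighborhoods contain few points. The paper *Provably Fast Density-Based Clustering in High Dimensions* (Anonymous, n.d.), which we call the LSH-DBSCAN paper, removed that assumption.

The difficulty is that a hash bucket may contain quadratically many nearby pairs. The LSH-DBSCAN paper overcomes this twice, by early termination when counting neighbors and by deletion when connecting core points. Each phase has its own hash parameters, runtime lemma and correctness lemma. This suggests a question:

*Can one argument handle both density and connectivity?*

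**Our Contributions.** We show that it can, by giving a new proof of the main theorem of the LSH-DBSCAN paper (Theorem 3.1 there).

**Theorem 1.1** (informal; see Theorem 3.1). *With an LSH family of quality $\rho$, a $c$-approximate DBSCAN clustering of any $n$ points can be found with high probability in expected time $\tilde O(n^{1+\rho}m^{1-\rho})$, counting distance and hash evaluations at unit cost.*

Our algorithm, Pivot-DBSCAN, builds one sparse graph and applies the definition of DBSCAN to it. Its output is always identical to that of brute force inside the buckets. The approximation guarantee therefore needs only the fact that close pairs collide. The table summarizes what this removes.

| | LSH-DBSCAN | Pivot-DBSCAN |
|---|---|---|
| Hashing phases | two, the second on the output of the first | one |
| Hash tables | kept together, with deletions across all of them | used one at a time, no deletions |
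| Estimates of far collisions | two | one |
| Union bounds | two, over core witnesses and over a spanning forest | one, over pairs |
| Lemmas | four | two |

The proof of Theorem 3.1 uses no earlier result on clustering or near neighbor search.

**Related Work.** The LSH-DBSCAN paper is the closest work, and contains the only earlier proof of the theorem that we know. We take our hash length from its first phase, which follows Okkels et al. (2025). The same source supplies the observation that finding $m$ neighbors costs at most $m$ comparisons plus the far collisions. Jiang et al. (2020) run DBSCAN on a sampled subgraph of the neighborhood graph, with guarantees under distributional assumptions.

Replacing each bucket by a star comes from the spanners of Har-Peled et al. (2013), and Carey et al. (2022) choose the center of the star uniformly at random. The analysis of Carey et al. makes far collisions so rare that they can be ignored, and gives the exponent $1+O(\rho)$. Our buckets may contain many far pairs, so a star alone does not suffice.

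Our remedy adapts a folklore method for finding the components of a nearly complete graph: take a vertex with the fewest non-neighbors, and treat those non-neighbors by brute force (see Chong et al. (2004) for a parallel algorithm in this vein). What we add is a stopping rule that preserves core points and their connectivity together, along with its analysis.

**Organization of the Paper.** Section 2 fixes definitions. Section 3 states the theorem and the algorithm, and Appendix A gives the proof. Appendix B, which that proof does not use, addresses a technical point about the Euclidean exponent.

## 2 Preliminaries

Let $P$ be a set of $n\ge2$ points with metric $\mathsf d$, and fix an integer $m$ with $1\le m\le n$. A *clustering* is a family of disjoint subsets of $P$, and the points it leaves uncovered are *noise*. All graphs are undirected, have vertex set $P$, and have a loop at every vertex. Thus each point counts as one of its own neighbors.

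### 2.1 Preliminaries on DBSCAN

It is convenient to define DBSCAN for an arbitrary graph.

**Definition 2.1** (DBSCAN). A vertex of a graph $G$ is *core* if it has at least $m$ distinct neighbors. The clustering $\mathcal C(G)$ consists of the connected components of the subgraph induced by the core vertices. Let $G_r$ be the graph joining all pairs at distance at most $r$. The $(r,m)$-DBSCAN *clustering* is $\mathcal C(G_r)$.

As in the LSH-DBSCAN paper, every non-core point is noise.

**Definition 2.2** (Approximate DBSCAN, Gan & Tao (2017)). Write $\mathcal C\preceq\mathcal C'$ if each cluster of $\mathcal C$ is contained in some cluster of $\mathcal C'$. A clustering $\mathcal C$ is a *$c$-approximate $(\varepsilon,m)$-DBSCAN clustering* if
$$\mathcal C(G_{\varepsilon/c})\preceq\mathcal C\preceq\mathcal C(G_\varepsilon).$$

**Remark 2.1.** If $G\subseteq G'$, then $\mathcal C(G)\preceq\mathcal C(G')$, because adding edges preserves core vertices and the paths through them.

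### 2.2 Preliminaries on Locality-Sensitive Hashing

**Definition 2.3** (LSH family, Indyk & Motwani (1998)). A distribution $\mathcal H$ over functions on $P$ is *$(r,cr,p_1,p_2)$-sensitive* if the collision probability $\Pr_{h\sim\mathcal H}[h(p)=h(q)]$ is at least $p_1$ whenever $\mathsf d(p,q)\le r$, and at most $p_2$ whenever $\mathsf d(p,q)>cr$.

For a given $c$, we call $P$ *LSH-friendly with quality* $\rho=\log(1/p_1)/\log(1/p_2)$ if such a family is available for every $r>0$, with constants $p_1\in(0,1]$ and $p_2\in(0,1)$.

A function $h\sim\mathcal H^K$ is a tuple of $K$ independent draws from $\mathcal H$, so its collision bounds are $p_1^K$ and $p_2^K$. The *buckets* of $h$ are its nonempty preimages in $P$.

## 3 A Fast Algorithm for DBSCAN

Let $T_{\rm dist}\ge1$ be the cost of evaluating a distance, and $T_{\rm hash}\ge1$ the cost of drawing or evaluating a function from $\mathcal H$. As usual, dictionary operations take expected time linear in the key length, and implicit constants may depend on $p_1,p_2$.

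**Theorem 3.1.** *Suppose that $P$ is LSH-friendly with quality $\rho$, and let $m\le n$, $\varepsilon>0$, $c\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, Pivot-DBSCAN returns a $c$-approximate $(\varepsilon,m)$-DBSCAN clustering of $P$. Its expected runtime is*
$$O\big((T_{\rm dist}+T_{\rm hash})\cdot n^{1+\rho}m^{1-\rho}\log(n)\log(n/\delta)\big).$$

For $P\subset\mathbb R^d$ and constant $m$, the LSH-DBSCAN paper deduces the runtime $\tilde O(dn^{1+1/(2c^2-1)+o(1)})$ by substituting the exponent of Andoni & Razenshteyn (2015) into this bound. That deduction applies equally here. Because their hashing depends on the data, the substitution needs some care in either paper, and we justify the Euclidean bound separately in Appendix B.

### 3.1 The Pivot-DBSCAN Algorithm

Fix an $(\varepsilon/c,\varepsilon,p_1,p_2)$-sensitive family $\mathcal H$. Call two points *near* if their distance is at most $\varepsilon$, and *far* otherwise.

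**Algorithm overview.** The algorithm records the near pairs it discovers in a graph $\widehat G$. In each round it hashes the points, and every point *scans* its bucket, beginning with a random pivot shared by that bucket. A scan may stop only when the scanning point has joined the pivot's cluster through a direct edge.

A point far from the pivot must scan its entire bucket $B$. However, a point that is far from $f$ members of $B$ is far from the pivot with probability $f/|B|$. Such scans therefore cost it only $f$ in expectation, and $f$ is exactly the quantity that LSH keeps small.

---

**Algorithm 1** Pivot-DBSCAN

**Input:** $P$, $\varepsilon$, $m$, $\delta$ and the family $\mathcal H$

1. $K\leftarrow\big\lceil \log(n/m)/\log(1/p_2)\big\rceil$, $\quad T\leftarrow\big\lceil p_1^{-K}\ln(n^2/\delta)\big\rceil$
2. $\widehat G\leftarrow$ the graph on $P$ with loops only
3. **repeat** $T$ times, with a fresh $h\sim\mathcal H^K$:
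4. &emsp;**for** each bucket $B$ of $h$:
5. &emsp;&emsp;choose a uniformly random pivot $x\in B$ and move it to the front of $B$
6. &emsp;&emsp;**for** each $p\in B$:
7. &emsp;&emsp;&emsp;**for** each $q\in B$, in order:
8. &emsp;&emsp;&emsp;&emsp;**if** $\mathsf d(p,q)\le\varepsilon$, add the edge $pq$ to $\widehat G$
9. &emsp;&emsp;&emsp;&emsp;**if** $p$ and $x$ are adjacent core vertices of $\widehat G$, end the scan of $p$
10. **return** $\mathcal C(\widehat G)$

---

We call an execution of line 8 a *test*. Appendix A contains the analysis.

## References

N. Alon, R. Yuster, and U. Zwick. Color-coding. *Journal of the ACM*, 1995.

A. Andoni, M. Paez, K. Singal, and T. Zhang. Fast geometric spanners via approximate nearest neighbor search. arXiv:2609.26934, 2026.

A. Andoni and I. Razenshteyn. Optimal data-dependent hashing for approximate near neighbors. *STOC*, 2015. arXiv:1501.01062.

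Anonymous. Provably fast density-based clustering in high dimensions. Manuscript, n.d.

A. Borodin, R. Ostrovsky, and Y. Rabani. Subquadratic approximation algorithms for clustering problems in high dimensional spaces. *STOC*, 1999.

CJ Carey, J. Halcrow, R. Jayaram, V. Mirrokni, W. Schudy, and P. Zhong. Stars: Tera-scale graph building for clustering and graph learning. *NeurIPS*, 2022. arXiv:2212.02635.

K. W. Chong, S. D. Nikolopoulos, and L. Palios. An optimal parallel co-connectivity algorithm. *Theory of Computing Systems*, 2004.

M. Ester, H.-P. Kriegel, J. Sander, and X. Xu. A density-based algorithm for discovering clusters in large spatial databases with noise. *KDD*, 1996.

J. Gan and Y. Tao. On the hardness and approximation of Euclidean DBSCAN. *ACM Transactions on Database Systems*, 2017.

S. Har-Peled, P. Indyk, and A. Sidiropoulos. Euclidean spanners in high dimensions. *SODA*, 2013.

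P. Indyk and R. Motwani. Approximate nearest neighbors: Towards removing the curse of dimensionality. *STOC*, 1998.

H. Jiang, J. Jang, and J. Łącki. Faster DBSCAN via subsampled similarity queries. *NeurIPS*, 2020. arXiv:2006.06743.

R. O'Donnell, Y. Wu, and Y. Zhou. Optimal lower bounds for locality-sensitive hashing (except when $q$ is tiny). *ACM Transactions on Computation Theory*, 2014. arXiv:0912.0250.

C. B. Okkels, M. Aumüller, V. B. Thomsen, and A. Zimek. High-dimensional density-based clustering using locality-sensitive hashing. *EDBT*, 2025.

## A Omitted Proofs in Section 3

### A.1 Proof of Theorem 3.1

We begin with the cost of the scans.

**Lemma A.1.** *Each round of Algorithm 1 makes at most $4nm$ tests in expectation.*

*Proof.* Let $f(p)$ be the number of points in the bucket of $p$ that are far from $p$. By the choice of $K$, we have $\mathbb E f(p)\le np_2^K\le m$.

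Fix $h$, a bucket $B$ and its pivot $x$. Set aside the $f(x)$ points of $B$ far from $x$. Among the points of $B$ near $x$, also set aside the first $m-1$ to scan (all of them, if there are fewer). Each point set aside makes at most $|B|$ tests.

Let $p$ be any other point of $B$. Every scan begins by testing $x$. So after the first test of $p$, the pivot is adjacent to $p$ and to $m-1$ earlier points, and is therefore core. The scan now ends as soon as $p$ is core. This takes at most $m+f(p)$ tests in all, since any $m+f(p)$ points of $B$ include $m$ that are near $p$.

The number of tests in $B$ is thus at most
$$|B|\,\big(m+f(x)\big)+\sum_{p\in B}\big(m+f(p)\big).$$
Since $x$ is uniform in $B$, the expectation of the first term equals the second term. Summing over buckets and averaging over $h$ gives at most $2\sum_{p\in P}(m+\mathbb E f(p))\le4nm$. $\square$

Next we show that the skipped tests do not matter. Let $G^*$ be the graph of all near pairs that share a bucket in some round. This is the graph the algorithm would build without line 9.

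**Lemma A.2.** *Algorithm 1 always returns $\mathcal C(G^*)$.*

*Proof.* The final graph satisfies $\widehat G\subseteq G^*$. Let $pq$ be an edge of $G^*$ missing from $\widehat G$, and let $x$ be the pivot of a bucket containing both $p$ and $q$. Neither point tested the other, so line 9 ended both scans. Hence $p,x,q$ is a walk of core vertices in $\widehat G$.

Every missing edge therefore lies inside a cluster of $\mathcal C(\widehat G)$. Adding such edges creates no new core vertex and merges no clusters, so $\mathcal C(\widehat G)=\mathcal C(G^*)$. $\square$

The theorem now follows from the choice of $K$ and $T$.

*Proof of Theorem 3.1.* For the runtime, note that $K=O(\log n)$ and $p_1^{-K}\le(n/m)^\rho/p_1$, so $T=O((n/m)^\rho\log(n/\delta))$. Forming the buckets takes expected time $O(n+nKT_{\rm hash})$ per round. Keep the edges of $\widehat G$ in a dictionary, with a neighbor count for each vertex, so that lines 8 and 9 take expected time $O(T_{\rm dist})$ per test. Line 10 takes time linear in $n$ plus the number of tests. By Lemma A.1, the expected total is
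$$O\big(Tn\,(KT_{\rm hash}+mT_{\rm dist})\big)=O\big((T_{\rm dist}+T_{\rm hash})\cdot n^{1+\rho}m^{1-\rho}\log(n)\log(n/\delta)\big).$$

For the approximation, a pair at distance at most $\varepsilon/c$ is separated in all $T$ rounds with probability at most $(1-p_1^K)^T\le\delta/n^2$. By a union bound, with probability at least $1-\delta$,
$$G_{\varepsilon/c}\subseteq G^*\subseteq G_\varepsilon.$$
Remark 2.1 then gives $\mathcal C(G_{\varepsilon/c})\preceq\mathcal C(G^*)\preceq\mathcal C(G_\varepsilon)$, and $\mathcal C(G^*)$ is the output by Lemma A.2. $\square$

## B Additional Details on the Euclidean Exponent

Fact 2.1 of the LSH-DBSCAN paper treats $\mathbb R^d$ as LSH-friendly with quality $1/(2c^2-1)+o(1)$. On that premise, the Euclidean bound is immediate from Theorem 3.1. Strictly speaking, however, Andoni and Razenshteyn construct a data-dependent search structure, while data-independent families with constant $p_2$ require $\rho\ge1/c^2-o(1)$ (O'Donnell et al., 2014). For completeness, we derive the bound from the published statement.

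**Fact B.1** (Theorem 1.1 of Andoni & Razenshteyn (2015)). *Fix $c>1$ and $r>0$, and let $\rho=1/(2c^2-1)$. A set $S$ of at most $n$ points in $\mathbb R^d$ can be preprocessed in time $O(dn^{1+\rho+o(1)})$ to answer queries in time $O(dn^{\rho+o(1)})$, with the following guarantee. For each fixed query within distance $r$ of $S$, with constant probability the answer is a point of $S$ within distance $cr$ of the query.*

The derivation is standard. It combines random coloring (Alon et al., 1995) with Borůvka's merging procedure. For related reductions to near neighbor search, see Borodin et al. (1999) and Andoni et al. (2026).

**Proposition B.1.** *For fixed $c\ge1$ and $m$, a $c$-approximate DBSCAN clustering of $n$ points in $\mathbb R^d$ can be found with high probability in time $\tilde O(dn^{1+1/(2c^2-1)+o(1)})$.*

*Proof.* For $c=1$, use brute force. Otherwise, call a pair *close* if its distance is at most $r=\varepsilon/c$, and start $\widehat G$ with loops only. To *link* a set $S$, build $O(\log n)$ fresh copies of the structure in Fact B.1 on $S$, query each with all of $P$, and add the near pairs found to $\widehat G$. With high probability, every point close to a member of $S$ then has a neighbor in $S$. We link $O(\log^2n)$ sets, which gives the runtime, and we may assume that all these operations succeed.

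First, color $P$ uniformly at random with $m^2$ colors and link each color class, repeating this $O(\log n)$ times. Any $m$ given points receive distinct colors with probability at least $1/2$ in each repetition. So with high probability, the set $Q$ of vertices now core in $\widehat G$ contains all core vertices of $G_r$.

Next, partition $Q$ into singletons, all *active*, and repeat the following until no part is active. Number the active parts in binary. For each bit position and bit value, link the union of the active parts having that value in that position. Then merge the active parts joined by edges of $\widehat G$, and deactivate each part that took part in no merge.

The number of active parts at least halves in each iteration. If a close pair joins two active parts, their numbers differ in some bit, so each gains an edge to another active part and neither is deactivated. Hence no close pair in $Q$ ends in different parts. Each part is connected in $\widehat G$ and consists of core vertices, so $\mathcal C(G_r)\preceq\mathcal C(\widehat G)$. Since $\widehat G\subseteq G_\varepsilon$, Remark 2.1 shows that $\mathcal C(\widehat G)$ is the required clustering. $\square$
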